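# A short proof of the subspace theorem behind the projected Newton-Kleinman method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let the Newton-Kleinman iteration for the algebraic Riccati equation start from zero. Suppose that its $j$-th Lyapunov equation is solved by $m_j$ iterations of the extended Krylov subspace method, which presupposes nonsingular coefficient matrices. A theorem of Palitta places the range of the $k$-th iterate in an extended Krylov subspace generated by the original data, of index at most $m_1+\dots+m_k+2$. We prove this theorem in a few lines, directly from the definition of the subspace and with the smaller index $m_1+\dots+m_k$. The argument also covers line searches, and rational Krylov subspaces whose shifts avoid the open-loop and closed-loop spectra. For any prescribed $m_1,\dots,m_k$, we construct a Riccati equation for which the new index cannot be lowered.

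## 1 Introduction

We consider the algebraic Riccati equation

$$AX+XA^T-XBB^TX+C^TC=0, \tag{1}$$

with $A\in\mathbb R^{n\times n}$, $B\in\mathbb R^{n\times p}$ and $C\in\mathbb R^{q\times n}$. The Newton-Kleinman method [4] reduces (1) to a sequence of Lyapunov equations. For large $n$, each of them can be projected onto an extended Krylov subspace [6],

$$\mathbf{EK}^\square_m(F,W):=\sum_{j=-m}^{m-1}\operatorname{Range}(F^jW),\qquad m\ge1, \tag{2}$$

where $F$ is the nonsingular coefficient matrix and $W$ is a factor of the constant term.

Both $F$ and $W$ change from one Newton step to the next, so each step seems to need a space of its own. The main result of Palitta [5, Theorem 2] is that, for the zero initial guess, all these spaces sit inside the single nested family $\mathbf{EK}^\square_m(A,C^T)$, with an explicit bound on $m$. The projected Newton-Kleinman method of [5] is built on this fact.

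The proof in [5] writes out a general element of the inner space in a basis. It treats the positive powers of the closed-loop matrix by an inner induction and the negative powers by the Sherman-Morrison-Woodbury formula. Here we replace these computations by one observation: modulo any subspace that contains the range of the current iterate, the closed-loop matrix acts as $A$ does. This way of reasoning is classical in geometric control theory [8]. Our contribution is the resulting proof of Palitta's theorem, together with the optimal value of the index. We neither use nor revisit the stability and convergence results of [5, Section 4].

Section 2 fixes the iteration. The theorem is stated and proved in section 3.1, and that proof uses no other result. Sections 3.2 and 3.3 treat nonzero initial guesses and rational Krylov subspaces. Section 4 shows that the bound is attained, and section 5 concludes.

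We use the following notation. The matrices $[M,N]$ and $[M;N]$ are the horizontal and the vertical concatenation of $M$ and $N$, and $O$ is a zero matrix. For a subspace $\mathcal U$ we put $F\mathcal U=\{Fu:u\in\mathcal U\}$. If $F$ is nonsingular, then $F^{-1}\mathcal U=\{x:Fx\in\mathcal U\}$. We write $F<0$ if $F+F^T$ is negative definite. The spanning vectors in (2) need not be linearly independent, and arithmetic is exact.

## 2 The Newton-Kleinman method with Krylov inner solves

Given a symmetric iterate $X_k$, set

$$A_k:=A-X_kBB^T,\qquad W_k:=[C^T,X_kB].$$

The next iterate is an approximate solution of the Lyapunov equation

$$A_kX+XA_k^T+W_kW_k^T=0. \tag{3}$$

After $m_{k+1}\ge 1$ iterations, the extended Krylov subspace method (EKSM) has built the space

$$\mathcal K_{k+1}:=\mathbf{EK}^\square_{m_{k+1}}(A_k,W_k).$$

If the columns of $V$ are an orthonormal basis of $\mathcal K_{k+1}$, the method solves

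$$TY+YT^T+GG^T=0,\qquad T=V^TA_kV,\quad G=V^TW_k, \tag{4}$$

and returns $VYV^T$, possibly truncated, in factored form. Thus, whenever $X_{k+1}$ is computed by EKSM,

$$A_k\text{ is nonsingular},\qquad X_{k+1}=S_{k+1}S_{k+1}^T,\qquad \operatorname{Range}(S_{k+1})\subseteq\mathcal K_{k+1}. \tag{5}$$

In section 3.1 we use nothing about EKSM beyond (5). The setting of [5, Section 3.1] is $A<0$ and $X_0=O$. We keep $X_0=O$, so that $A=A_0$ is nonsingular by (5), but we need no definiteness.

If a line search is used [3], the output of EKSM is called $\widetilde X_{k+1}$ and the iterate is

$$X_{k+1}=(1-\lambda_k)X_k+\lambda_k\widetilde X_{k+1}. \tag{6}$$

Throughout, we abbreviate

$$\mathcal E_m:=\mathbf{EK}^\square_m(A,C^T),\qquad \overline m_k:=m_1+\dots+m_k.$$

## 3 A single approximation space

### 3.1 The extended Krylov subspace

The following statement contains [5, Theorem 2], where the index is bounded by $\sum_{j=1}^{k+1}m_j+2$.

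**Theorem 1.** *Let $X_0=O$, and let the Newton-Kleinman iterates $X_1,\dots,X_{k+1}$ be computed by EKSM with $m_1,\dots,m_{k+1}$ iterations, respectively. Then*

$$\operatorname{Range}(S_{k+1})\subseteq\mathcal K_{k+1}\subseteq\mathbf{EK}^\square_{\overline m_{k+1}}(A,C^T),\qquad \overline m_{k+1}=\sum_{j=1}^{k+1}m_j.$$

*Proof.* The first inclusion is part of (5). We prove the second by induction on $k$. Since $X_0=O$, we have $\mathcal K_1=\mathcal E_{m_1}$.

Let $k\ge1$ and $m\ge\overline m_k$. By the inductive hypothesis $\operatorname{Range}(X_k)\subseteq\mathcal E_{\overline m_k}\subseteq\mathcal E_m$, so

$$Ax-A_kx=X_kBB^Tx\in\mathcal E_m\qquad\text{for every }x\in\mathbb R^n. \tag{7}$$

By (2), the space $\mathcal E_{m+1}$ contains $\mathcal E_m$, $A\mathcal E_m$ and $A^{-1}\mathcal E_m$. Therefore (7) gives two implications.

- If $x\in\mathcal E_m$, then $A_kx\in A\mathcal E_m+\mathcal E_m\subseteq\mathcal E_{m+1}$.
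- If $A_kx\in\mathcal E_m$, then $Ax\in\mathcal E_m$, and so $x\in\mathcal E_{m+1}$.

Thus both $A_k$ and $A_k^{-1}$ map $\mathcal E_m$ into $\mathcal E_{m+1}$, for every $m\ge\overline m_k$. The columns of $W_k=[C^T,X_kB]$ lie in $\mathcal E_{\overline m_k}$, so those of $A_k^jW_k$ lie in $\mathcal E_{\overline m_k+|j|}$. Only exponents with $|j|\le m_{k+1}$ occur in $\mathcal K_{k+1}$, whence $\mathcal K_{k+1}\subseteq\mathcal E_{\overline m_k+m_{k+1}}$. $\square$

The second implication takes the place of the Sherman-Morrison-Woodbury formula, and it also improves the count. The proof in [5] ends with the recursion $\overline m_{k+1}=\overline m_k+m_{k+1}+2$, which adds up to $\sum_{j=1}^{k+1}m_j+2k$. As written, it therefore reaches the bound announced there only for $k\le1$. Theorem 1 confirms that bound for all $k$.

The idea behind (7) has a long history. State feedback leaves the controllable subspace unchanged, and the standard proof notes that the open-loop and closed-loop matrices agree modulo the range of the input matrix; see Wonham [8, Chapter 2]. In the Riccati literature, Simoncini [7, Remark 5.2] observed that the rational Arnoldi relation survives the passage to the closed-loop matrix. Benner, Bujanović, Kürschner and Saak [2, Proposition 2] recorded that the RADI iterates lie in a rational Krylov subspace of the open-loop matrix.

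The line search version [5, Corollary 3] follows at once, for any real step sizes.

**Corollary 2.** *Let $X_0=O$, and let the iterates be defined by (6), with $\widetilde X_{k+1}$ computed by EKSM and $\lambda_k\in\mathbb R$. Then $\operatorname{Range}(X_{k+1})\subseteq\mathcal E_{\overline m_{k+1}}$. The same inclusion holds for the range of any real factor $P_{k+1}$ with $X_{k+1}=P_{k+1}P_{k+1}^T$.*

*Proof.* The proof of Theorem 1 derives $\mathcal K_{k+1}\subseteq\mathcal E_{\overline m_{k+1}}$ from $X_0=O$ if $k=0$, and from $\operatorname{Range}(X_k)\subseteq\mathcal E_{\overline m_k}$ if $k\ge1$. By (6), $\operatorname{Range}(X_{k+1})\subseteq\operatorname{Range}(X_k)+\mathcal K_{k+1}$, so the induction continues. Finally, $\operatorname{Range}(P)=\operatorname{Range}(PP^T)$ for every real $P$. $\square$

### 3.2 Feedback invariance and nonzero initial guesses

The same observation identifies the inner space exactly. The next proposition is the extended Krylov form of feedback invariance, and we claim no novelty for it. It is also closely related to the exactness theorem for rational low-rank updates of Beckermann, Cortinovis, Kressner and Schweitzer [1, Theorem 3.3].

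**Proposition 3.** *If $A$ and $F$ are nonsingular and $\operatorname{Range}(A-F)\subseteq\operatorname{Range}(W)$, then $\mathbf{EK}^\square_m(F,W)=\mathbf{EK}^\square_m(A,W)$ for all $m\ge1$.*

*Proof.* Let $\mathcal U$ be a subspace containing $\operatorname{Range}(W)$. Then $Ax-Fx\in\mathcal U$ for all $x$, and hence

$$\mathcal U+F\mathcal U=\mathcal U+A\mathcal U,\qquad F^{-1}\mathcal U=A^{-1}\mathcal U.$$

The space $\mathbf{EK}^\square_m(F,W)$ arises from $\operatorname{Range}(W)$ by applying $\mathcal U\mapsto\mathcal U+F^{-1}\mathcal U$ once and then $\mathcal U\mapsto\mathcal U+F\mathcal U+F^{-1}\mathcal U$ another $m-1$ times. Every intermediate space contains $\operatorname{Range}(W)$, so $F$ can be replaced by $A$ at each step. $\square$

Since $A-A_k=(X_kB)B^T$, we obtain, for nonsingular $A$ and $A_k$,

$$\mathcal K_{k+1}=\mathbf{EK}^\square_{m_{k+1}}(A,W_k). \tag{8}$$

Now let $X_0=S_0S_0^T$ be nonzero, and assume that $A$ is nonsingular. By (8), the space $\mathbf{EK}^\square_{m_1}(A,[C^T,S_0])$ contains $\mathcal K_1$, and it clearly contains $\operatorname{Range}(X_0)$. This starts the induction, and the inductive step is unchanged. Theorem 1 and Corollary 2 thus hold with $\mathbf{EK}^\square_m(A,[C^T,S_0])$ in place of $\mathcal E_m$. This extension was indicated in [5, Section 3.2].

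### 3.3 The rational Krylov subspace

In this subsection all ranges are taken over $\mathbb C$. For a vector of shifts $\mathbf s=[s_2,\dots,s_m]^T$, none of them an eigenvalue of $F$, let

$$\mathbf K^\square(F,W,\mathbf s):=\sum_{\ell=1}^{m}\operatorname{Range}\Big(\prod_{i=2}^{\ell}(F-s_iI)^{-1}W\Big),$$

where the empty product is $I$. A rational version of Theorem 1 is outlined in [5, Section 3.3], with room left for additional shifts in the outer space. None are needed.

**Proposition 4.** *Let $X_0=O$. For $j=1,\dots,k$, suppose that*

$$\operatorname{Range}(X_j)\subseteq\operatorname{Range}(X_{j-1})+\mathbf K^\square(A_{j-1},W_{j-1},\mathbf s_j),$$

*where no entry of $\mathbf s_j$ is an eigenvalue of $A$ or of $A_{j-1}$. Then*

$$\operatorname{Range}(X_k)\subseteq\mathbf K^\square(A,C^T,[\mathbf s_1;\dots;\mathbf s_k]).$$

The hypothesis on the ranges holds for projection methods with or without a line search.

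*Proof.* Write $\mathcal Q(\mathbf s)=\mathbf K^\square(A,C^T,\mathbf s)$, and let $\varphi$ be the monic polynomial whose roots are the entries of $\mathbf s$. Over the common denominator $\varphi$, the rational functions that define $\mathcal Q(\mathbf s)$ have numerators of every degree from $0$ to $\deg\varphi$. So $\mathcal Q(\mathbf s)$ is spanned by the columns of the matrices $\pi(A)\varphi(A)^{-1}C^T$, where $\pi$ runs over the polynomials with $\deg\pi\le\deg\varphi$. Consequently, if $\sigma$ is not an eigenvalue of $A$, then $\mathcal Q([\mathbf s;\sigma])$ contains both $\mathcal Q(\mathbf s)$ and $(A-\sigma I)^{-1}\mathcal Q(\mathbf s)$.

Suppose that $\operatorname{Range}(X_{j-1})\subseteq\mathcal Q(\mathbf s)$, and let $\sigma$ be an entry of $\mathbf s_j$. As in (7), $(A_{j-1}-\sigma I)x\in\mathcal Q(\mathbf s)$ implies $(A-\sigma I)x\in\mathcal Q(\mathbf s)$. Hence

$$(A_{j-1}-\sigma I)^{-1}\mathcal Q(\mathbf s)\subseteq\mathcal Q([\mathbf s;\sigma]). \tag{9}$$

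We now use induction on $j$. The space $\mathcal Q([\mathbf s_1;\dots;\mathbf s_{j-1}])$ contains the ranges of $X_{j-1}$ and $W_{j-1}$; for $j=1$ it is $\operatorname{Range}(C^T)$. Applying (9) to the entries of $\mathbf s_j$ one after another shows that $\mathcal Q([\mathbf s_1;\dots;\mathbf s_j])$ contains $\mathbf K^\square(A_{j-1},W_{j-1},\mathbf s_j)$. It therefore contains $\operatorname{Range}(X_j)$. $\square$

## 4 Sharpness of the bound

In the experiments of [5], a space much smaller than the bound suggests is enough to solve the Riccati equation. Nevertheless, the inclusion in Theorem 1 admits no smaller index in general. We first combine two standard facts: the exactness property of Krylov projections (compare [1, Lemma 3.2]) and the definiteness of the Gramian of a controllable pair.

**Lemma 5.** *If $A_k<0$, then (4) has a unique solution $Y$, and $Y$ is symmetric positive definite. In particular, $\operatorname{Range}(VYV^T)=\mathcal K_{k+1}$.*

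*Proof.* Since $T<0$, the matrix $T$ is stable, and the unique solution is

$$Y=\int_0^\infty e^{tT}GG^Te^{tT^T}\,dt.$$

It is symmetric positive semidefinite. Put $m=m_{k+1}$. For $-m\le j\le m-1$, the columns of $A_k^jW_k$ lie in $\operatorname{Range}(V)$, so $TV^TA_k^jW_k=V^TA_k^{j+1}W_k$. Moving up and down from $j=0$, we get $V^TA_k^jW_k=T^jG$ for all these $j$.

Let $z^TYz=0$. Then $z^Te^{tT}G=0$ for all $t\ge0$, and thus $z^TT^jG=0$ for all $j\ge0$. The same holds for $j<0$, because $T^{-1}$ is a polynomial in $T$. Hence $Vz$ is orthogonal to all the blocks $A_k^jW_k$ that span $\operatorname{Range}(V)$, and $z=0$. $\square$

**Proposition 6.** *Let $A<0$, $C\neq O$ and $X_0=O$, and prescribe positive integers $m_1,\dots,m_K$. Let the columns of $B$ be an orthonormal basis of $\mathcal E_{\overline m_K}$. Then the iterates $X_1,\dots,X_K$, computed by EKSM without truncation or line search, are well defined, and*

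$$\operatorname{Range}(X_k)=\mathcal L_k:=\sum_{i=-\overline m_k}^{\overline m_k-k}\operatorname{Range}(A^iC^T),\qquad k=1,\dots,K.$$

*If moreover $\dim\mathcal E_{\overline m_K}=2q\overline m_K$, then $\operatorname{Range}(X_k)\not\subseteq\mathcal E_m$ for every $m<\overline m_k$.*

*Proof.* We show by induction that $X_k$ is positive semidefinite with range $\mathcal L_k$. For $k=1$ this is Lemma 5, since $A_0=A$ and $\mathcal K_1=\mathcal L_1$.

Assume the claim for some $k<K$. The matrix $BB^T$ is the orthogonal projector onto $\mathcal E_{\overline m_K}$, which contains $\mathcal L_k$. As $X_k$ is symmetric, $X_kBB^T=X_k$. It follows that $A_k=A-X_k<0$ and $\operatorname{Range}(X_kB)=\mathcal L_k$. Because $\overline m_k\ge k$, the space $\mathcal L_k$ also contains $\operatorname{Range}(C^T)$, so $\operatorname{Range}(W_k)=\mathcal L_k$. By Lemma 5 and (8), $X_{k+1}$ is well defined and positive semidefinite, and

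$$\operatorname{Range}(X_{k+1})=\mathcal K_{k+1}=\sum_{j=-m_{k+1}}^{m_{k+1}-1}A^j\mathcal L_k=\mathcal L_{k+1}.$$

Under the dimension assumption, the columns of the blocks $A^iC^T$ with $-\overline m_K\le i<\overline m_K$ are linearly independent. The columns of $A^{-\overline m_k}C^T$ then lie in $\mathcal L_k$ but in no $\mathcal E_m$ with $m<\overline m_k$. $\square$

**Example.** Take $A=-\operatorname{diag}(1,\dots,n)$ and $C=[1,\dots,1]$, with $n\ge2\overline m_K$. The vectors $A^iC^T$, $-\overline m_K\le i<\overline m_K$, form a row-scaled Vandermonde matrix with distinct nodes, so the dimension assumption holds. Here $q=1$ and $p=2\overline m_K$, while $n$ can be arbitrarily large.

In this construction the $m_j$ are prescribed rather than chosen by a residual test, and $p$ grows with $\overline m_K$. Theorem 1 allows both. We make no claim of sharpness for a fixed $p$ or a particular stopping rule.

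## 5 Conclusions

Once the range of $X_k$ lies in an extended Krylov subspace of $A$, each product or solve with the nonsingular matrix $A-X_kBB^T$ raises the index of that subspace by at most one. For $X_0=O$, this proves the main theorem of [5] with the index $m_1+\dots+m_k$, and no smaller index is valid for all data. The same reasoning handles line searches, nonzero initial guesses when $A$ is nonsingular, and rational Krylov subspaces with shifts outside the relevant spectra.
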